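# A direct proof of the chi-squared success bound for random embeddings in global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis and Otemissov proved that a Gaussian random embedding captures the global minimum of a function with low effective dimensionality with probability at least a chi-squared tail. Their proof applies a theorem on inverse Wishart matrices to the least-norm solution of a random linear system. We prove the same bound, under the same assumptions, by writing down one reduced minimizer and checking it by substitution. The argument uses no matrix inverse, no least-norm solution and no statement about the rank of a random matrix. A short supplement recovers the exact distribution of the least-norm minimizer.

**Keywords:** global optimization, random embeddings, low effective dimensionality, chi-squared distribution

## 1 Introduction

We consider the problem

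$$
f^*=\min_{x\in\mathbb R^D} f(x), \tag{P}
$$

where $f$ is continuous, attains its minimum, and depends on $x$ only through its projection onto an unknown subspace of dimension $d_e$. The random embedding method of Wang et al. [9] chooses $d\ge d_e$ and $\delta>0$, draws a $D\times d$ matrix $A$ with independent standard normal entries, and solves

$$
\min_{y\in\mathcal Y} f(Ay),\qquad \mathcal Y=[-\delta,\delta]^d. \tag{RP}
$$

**Definition 1.1.** Problem (RP) is *successful* when its optimal value equals $f^*$.

When $d_e=1$, a minimizer of $f(Ay)$ can be found by inspection.

**Example 1.2.** Let $f(x)=(\langle u,x\rangle-r)^2$, with $\|u\|=1$ and $r>0$, and put $b=A^Tu$. Then $y=rb/\|b\|^2$ satisfies $f(Ay)=0$. This point lies in $\mathcal Y$ whenever $\|b\|\ge r/\delta$, and $\|b\|^2$ is chi-squared with $d$ degrees of freedom.

The general case turns out to be this example, with $d_e-1$ of the $d$ search directions discarded.

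**Related work.** Wang et al. [9] bounded the probability of success for $d=d_e$ and an axis-aligned subspace, and Sanyang and Kabán [8] treated larger $d$. Both arguments estimate the smallest singular value of a Gaussian matrix. For an arbitrary subspace and every $d\ge d_e$, Cartis and Otemissov [3, Theorem 4.1] proved

$$
\mathbb P[\text{(RP) is successful}]\ \ge\ \mathbb P\!\left[\chi^2_{d-d_e+1}\ge \mu^2/\delta^2\right], \tag{1.1}
$$

where $\mu$ is the distance from the origin to the set of global minimizers. They deduce (1.1) from the distribution of a least-norm reduced minimizer, which they obtain from Wishart theory [4]. That distribution is also used for bound-constrained problems in [2].

The closest work in method concerns condition numbers. Sankar, Spielman and Teng [7, Lemma 3.2] estimate $\|B^{-1}z\|$ for a square Gaussian matrix $B$ by rotating $z$ onto a coordinate axis and fixing all rows but one. Bürgisser and Cucker [1, Proposition 3.2] extend this to the pseudoinverse of a rectangular matrix. We borrow their choice of basis and their conditioning. Choosing a vector orthogonal to all rows but one is known in wireless communications as zero-forcing, where the resulting count of degrees of freedom is standard; see [5, Section IV-C]. We claim no novelty for these devices.

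**Our contributions.** We show that (1.1) follows from an explicit construction, without the analysis of a random inverse that is carried out in [3] and [1]. The only probabilistic tools are Fubini's theorem and the fact that orthonormal coordinates of a standard Gaussian vector are independent standard normals. With a few more lines, the construction also gives the exact distributions in [3, Theorems 3.7 and 3.10]. None of our proofs relies on a result from the papers cited above.

**Paper outline.** Section 2 states the assumptions and chooses coordinates. Section 3 constructs a reduced minimizer and finds its distribution. Section 4 proves (1.1) and compares the proof with earlier ones, and Section 5 concludes. The complete proof of (1.1) consists of Section 2.2, Lemma 3.1 and Theorem 4.1.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\chi^2_k$ for a chi-squared variable with $k$ degrees of freedom. A standard Gaussian vector has independent standard normal entries. Throughout,

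$$
n=d-d_e+1.
$$

## 2 Objectives with low effective dimensionality

### 2.1 Definitions and assumptions

We work in the setting of [3].

**Assumption 2.1.** The function $f:\mathbb R^D\to\mathbb R$ is continuous and attains its minimum $f^*$. There is a subspace $\mathcal T$ of dimension $d_e\le d$ such that $f(x)=f(x_\top)$ for all $x$, where $x_\top$ is the orthogonal projection of $x$ onto $\mathcal T$.

The set $\mathcal G=\{x:f(x)=f^*\}$ is closed and non-empty, so $\mu=\min_{x\in\mathcal G}\|x\|$ is attained.

### 2.2 Coordinates adapted to a minimizer

Let $x^*\in\mathcal G$ satisfy $r:=\|x^*_\top\|>0$. Choose an orthonormal basis $u_1,\dots,u_{d_e}$ of $\mathcal T$ with $x^*_\top=ru_1$, and put $b_i=A^Tu_i$. The entries of the $b_i$ are orthonormal coordinates of the independent columns of $A$. Hence $b_1,\dots,b_{d_e}$ are independent standard Gaussian vectors in $\mathbb R^d$.

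For every $y\in\mathbb R^d$,

$$
(Ay)_\top=\sum_{i=1}^{d_e}\langle b_i,y\rangle\,u_i. \tag{2.1}
$$

The points $y$ with $(Ay)_\top=x^*_\top$ therefore form the set

$$
S^*=\{y:\ \langle b_1,y\rangle=r,\ \ \langle b_i,y\rangle=0\ \text{ for } 2\le i\le d_e\}.
$$

Each of them satisfies $f(Ay)=f(x^*_\top)=f^*$.

## 3 Constructing minimizers in the reduced space

### 3.1 An explicit minimizer

Any $d_e-1$ vectors in $\mathbb R^d$ have an orthogonal complement of dimension at least $n$. So, whatever the values of $b_2,\dots,b_{d_e}$, there is a $d\times n$ matrix $W$ whose columns are orthonormal and orthogonal to all of them. We repeat Example 1.2 in the range of $W$.

**Lemma 3.1.** *In the setting of Section 2.2, fix any values of $b_2,\dots,b_{d_e}$ and a matrix $W$ as above. Then $\xi=W^Tb_1$ is a standard Gaussian vector in $\mathbb R^n$. Whenever $\xi\ne0$, the point*

$$
y^*=\frac{r\,W\xi}{\|\xi\|^2} \tag{3.1}
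$$

*belongs to $S^*$ and has norm $r/\|\xi\|$.*

*Proof.* The entries of $\xi$ are orthonormal coordinates of $b_1$, which is independent of the fixed vectors. This gives the first claim. The others follow from

$$
\langle b_1,W\xi\rangle=\|\xi\|^2,\qquad \langle b_i,W\xi\rangle=0\quad(i\ge2),\qquad \|W\xi\|=\|\xi\|. \qquad\square
$$

### 3.2 Distribution of the least-norm minimizer

This subsection is not needed for (1.1). It recovers Theorems 3.7 and 3.10 of [3]. By Lemma 3.1, $S^*$ is almost surely a non-empty affine subspace, so it has a unique element $y_2^*$ of least norm.

**Theorem 3.2.** *In the setting of Section 2.2, we have $r^2/\|y_2^*\|^2\sim\chi^2_n$, and $y_2^*$ has density*

$$
g(y)=\pi^{-d/2}\,\frac{\Gamma(d/2)}{\Gamma(n/2)}\left(\frac r{\sqrt2}\right)^{n}\|y\|^{-n-d}\,e^{-r^2/(2\|y\|^2)},\qquad y\neq0.
$$

*Proof.* The $b_i$ are almost surely linearly independent, because a Gaussian vector avoids any given proper subspace with probability one. Fix linearly independent values of $b_2,\dots,b_{d_e}$. The range of $W$ is then their whole orthogonal complement, so every $y\in S^*$ has the form $Wt$ with $\langle\xi,t\rangle=r$. By Cauchy–Schwarz,

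$$
\|y\|=\|t\|\ge r/\|\xi\|=\|y^*\|.
$$

Thus $y_2^*=y^*$. This point is a continuous function of the linearly independent vectors $b_i$, since $W\xi$ is the projection of $b_1$ onto that complement. Moreover, $r^2/\|y_2^*\|^2=\|\xi\|^2$ has law $\chi^2_n$ conditionally on $b_2,\dots,b_{d_e}$, and hence unconditionally.

By a change of variable in the chi-squared density, $\|y_2^*\|$ has density

$$
q(s)=\frac{2}{\Gamma(n/2)}\left(\frac r{\sqrt2}\right)^{n}s^{-n-1}e^{-r^2/(2s^2)},\qquad s>0.
$$

For a fixed orthogonal matrix $Q$, replacing every $b_i$ by $Qb_i$ preserves their joint law and replaces $y_2^*$ by $Qy_2^*$. The law of $y_2^*$ is therefore rotation invariant. Its density at radius $s$ is $q(s)$ divided by the area $2\pi^{d/2}s^{d-1}/\Gamma(d/2)$ of the sphere, which gives $g$. $\square$

## 4 Bounding the probability of success

We now prove the main theorem of [3].

**Theorem 4.1.** *Under Assumption 2.1, for every $\delta>0$,*

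$$
\mathbb P[\text{(RP) is successful}]\ \ge\ \mathbb P\!\left[\chi^2_{d-d_e+1}\ge\frac{\min_{x\in\mathcal G}\|x\|^2}{\delta^2}\right].
$$

*Proof.* Take $x^*\in\mathcal G$ of norm $\mu$, so that $r=\|x^*_\top\|\le\mu$. If $r=0$, then $f(0)=f^*$ and (RP) is always successful.

Otherwise, fix $b_2,\dots,b_{d_e}$ and apply Lemma 3.1. If $\|\xi\|\ge\mu/\delta$, then $f(Ay^*)=f^*$ and $\|y^*\|=r/\|\xi\|\le\delta$, so $y^*\in\mathcal Y$ and (RP) is successful. The event $\|\xi\|\ge\mu/\delta$ has probability $\mathbb P[\chi_n^2\ge\mu^2/\delta^2]$, whichever values were fixed. Averaging over these values proves the theorem. $\square$

The averaging is Fubini's theorem applied to the success event. By (2.1), continuity of $f$ and compactness of $\mathcal Y$, this event is a closed set of tuples $(b_1,\dots,b_{d_e})$. We bound each of its sections separately, so $W$ need not be chosen measurably.

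The explicit estimate [3, Corollary 4.2] follows. It rests on an inequality of Neuman [6, Theorem 4.1], whose short proof we include.

**Corollary 4.2.** *Under Assumption 2.1, for every $\delta>0$,*

$$
\mathbb P[\text{(RP) is successful}]\ \ge\ 1-\frac{4}{n(n+2)\Gamma(n/2)}\left(1+\frac n2e^{-\mu^2/(2\delta^2)}\right)\left(\frac{\mu}{\sqrt2\,\delta}\right)^n.
$$

*Proof.* Put $a=n/2$ and $\tau=\mu^2/(2\delta^2)$. By convexity, $e^{-\tau s}\le1-s+se^{-\tau}$ for $s\in[0,1]$. Hence

$$
\mathbb P[\chi_n^2<2\tau]=\frac{\tau^a}{\Gamma(a)}\int_0^1s^{a-1}e^{-\tau s}\,ds\ \le\ \frac{\tau^a\,(1+ae^{-\tau})}{a(a+1)\,\Gamma(a)}.
$$

Now apply Theorem 4.1. $\square$

**Previous proofs.** Once the problem is written as a Gaussian linear system $By=z$, the proof in [3] has four steps.

1. The matrix $BB^T$ is almost surely invertible, by [4, Theorem 3.2.1].
2. The least-norm solution is $B^T(BB^T)^{-1}z$, with squared norm $z^T(BB^T)^{-1}z$.
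3. The ratio $\|z\|^2/z^T(BB^T)^{-1}z$ is chi-squared, by [4, Corollary 3.3.13.1]. The degrees of freedom come from this citation.
4. A decomposition of $\mathcal G$ into affine subspaces replaces $\|z\|$ by $\mu$.

The shortest self-contained version we can assemble from the literature replaces step 3 by the argument in [1, Proposition 3.2]. That version still needs almost sure full rank and the pseudoinverse. It identifies the norm of the pseudoinverse solution with a reciprocal distance, by showing that the row space meets the complement of all rows but one in a line. Only then does it condition on those rows.

Our proof keeps the conditioning and drops the rest. Success requires only some short solution, so we need not identify the shortest. The construction requires only a lower bound on the dimension of a kernel, which holds for every matrix, so the rank plays no role. Step 4 is replaced by the inequality $\|x^*_\top\|\le\|x^*\|$. Linear independence and minimality enter only in Theorem 3.2, where an exact law is claimed.

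**Affine embeddings.** For a fixed $p\in\mathbb R^D$, the function $x\mapsto f(x+p)$ satisfies Assumption 2.1 with the same $\mathcal T$, and its set of minimizers is $\mathcal G-p$. All our results therefore apply to the reduced objective $f(Ay+p)$, with $\mu=\min_{x\in\mathcal G}\|x-p\|$ and $r=\|x^*_\top-p_\top\|$.

## 5 Conclusions and future work

The bound of Cartis and Otemissov follows from the single formula (3.1), which also explains its form. Of the $d$ search directions, $d_e-1$ are spent keeping $(Ay)_\top$ on the line through the origin and $x^*_\top$. Each of the remaining $d-d_e+1$ moves along that line at an independent standard normal rate. The ambient dimension $D$ never enters.

Like [3], we use only the Euclidean ball inscribed in $\mathcal Y$. When $d_e=1$, using the whole box improves the event $\|\xi\|\ge\mu/\delta$ to $\sum_j|\xi_j|\ge\mu/\delta$. We have not determined whether the corresponding probability bound holds for every $d_e$.

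## References

[1] P. Bürgisser and F. Cucker. Smoothed analysis of Moore–Penrose inversion. *SIAM Journal on Matrix Analysis and Applications*, 31(5), 2010. arXiv:1002.4690.

[2] C. Cartis, E. Massart and A. Otemissov. Bound-constrained global optimization of functions with low effective dimensionality using multiple random embeddings. *Mathematical Programming*, 198:997–1058, 2023.

[3] C. Cartis and A. Otemissov. A dimensionality reduction technique for unconstrained global optimization of functions with low effective dimensionality. *Information and Inference*, 11(1), 2022. arXiv:2003.09673.

[4] A. K. Gupta and D. K. Nagar. *Matrix Variate Distributions*. Chapman and Hall/CRC, 2000.

[5] J. Lee and N. Jindal. High SNR analysis for MIMO broadcast channels: dirty paper coding vs. linear precoding. arXiv:cs/0612007, 2006.

[6] E. Neuman. Inequalities and bounds for the incomplete gamma function. *Results in Mathematics*, 63, 2013.

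[7] A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28(2), 2006. arXiv:cs/0310022.

[8] M. L. Sanyang and A. Kabán. REMEDA: Random embedding EDA for optimising functions with intrinsic dimension. In *Parallel Problem Solving from Nature XIV*, 2016.

[9] Z. Wang, F. Hutter, M. Zoghi, D. Matheson and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *Journal of Artificial Intelligence Research*, 55:361–387, 2016.

Statement and section numbers for [1], [3], [5] and [7] refer to the arXiv versions.
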